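# The Computational Threshold of Low Rank Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix $X^*$ of rank $r$, given $m$ magnitude-only Gaussian projections of each of its columns. The matrix has about $(n+q)r$ degrees of freedom, but the best published guarantees for efficient algorithms need $mq$ of order $nr^3$. How much of this loss is unavoidable? We show that, for $m\ll n$, LRPR has a sharp computational threshold at $mq=nr^2/2$.

Our main result is a lower bound. If $mq\le(1-\epsilon)nr^2/2$, then no low-degree polynomial of the measurement vectors can estimate a single column of a random $X^*$, or its column span, with non-vanishing correlation. The polynomial may process the observed magnitudes in any way, and its degree may be $n^{\Omega(1)}$ when $m\le n^{1-\Omega(1)}$. The bound holds without noise, although $r(n+q-r)+1$ measurements already determine $X^*$.

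We also show that the constant is attained. Under an incoherence assumption that random matrices satisfy, a polynomial time algorithm recovers $X^*$ exactly from $(1+\epsilon)nr^2/2$ measurements plus lower order terms.

## I. Introduction

Phase retrieval (PR) is the problem of finding a vector in $\mathbb R^n$ from the magnitudes of its linear projections. With Gaussian measurement vectors, computation costs only a constant factor in sample complexity: $n$ measurements are necessary, and $Cn$ suffice for fast algorithms [5].

Low Rank PR (LRPR) was introduced in [2] to go below $n$ measurements per signal in dynamic imaging. It recovers $q$ signals jointly, using the fact that they lie in an unknown subspace of dimension $r$. Nayer, Narayanamurthy and Vaswani [1] gave the first complete guarantee. It needs order $nr^4$ measurements in total, and they asked how far the dependence on $r$ can be reduced. Later work reached $nr^3$ [3], [4]. The natural goal has been $nr$, since this is the number of parameters of the subspace.

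We show that, for the low-degree polynomial model of computation, the answer is $nr^2/2$.

### A. Problem Setting and Notation

Let $X^*=[x_1^*,\dots,x_q^*]$ be an $n\times q$ matrix of rank $r<\min(n,q)$ with nonzero columns. We observe
$$y_{ik}=|a_{ik}'x_k^*|,\qquad i\in[m],\ k\in[q],\tag{1}$$
where the $a_{ik}\sim\mathcal N(0,I_n)$ are known and independent, and $'$ denotes transpose. *Exact recovery* means finding every column up to its sign.

*Random model.* In this model $x_k^*=U^*b_k$. Here $U^*$ is a uniformly random $n\times r$ matrix with orthonormal columns, the $b_k$ are uniform on the unit sphere of $\mathbb R^r$, and all are independent. Up to column norms, this is the model simulated in [1]. For $q\gg r$, its condition number and incoherence parameter are close to one.

*Low-degree estimators.* A *degree-$D$ estimator* is an $n\times n$ matrix $F$ with $\mathbb E\|F\|_F^2<\infty$ whose entries are polynomials of degree at most $D$ in the entries of the $a_{ik}$. The coefficients may be arbitrary measurable functions of $y=(y_{ik})$. For example, the truncated spectral matrices used for initialization in [1]–[4] have degree two, and their $t$-th powers have degree $2t$.

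*Incoherence.* We call $X^*$ *$(\mu,\rho)$-incoherent* if every submatrix $X^*_{\mathcal S}$ with $|\mathcal S|\ge\rho q$ columns has rank $r$, and the rows $v_k'$ of its $|\mathcal S|\times r$ matrix of right singular vectors satisfy
$$\max_{k\in\mathcal S}\|v_k\|^2\le\mu^2r/q.\tag{2}$$
This forces $\mu\ge1$. The case $\rho=1$ is the right incoherence of [1], and smaller $\rho$ is a stronger requirement.

*1) Notation:* The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. For $H$ with columns $h_k$, let $\|H\|_{2,1}=\sum_k\|h_k\|$. A *basis matrix* has orthonormal columns. We write $U^*$ for a basis matrix of the column span of $X^*$, and
$$P^*=U^*U^{*\prime},\qquad \bar x_k=\frac{x_k^*}{\|x_k^*\|},\qquad \Sigma=\frac1q\sum_k\bar x_k\bar x_k'.$$
Also, $\mathrm{dist}(x,z)=\min(\|x-z\|,\|x+z\|)$, and "w.p." means "with probability". The letter $C_0\ge 1$ denotes absolute constants. The letters $C,c$ denote positive constants that may depend on the slack $\epsilon\in(0,1]$. All of them may change between uses.

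### B. Our Contributions and their Significance and Novelty

Theorem 2.1 shows that low-degree estimators fail below $nr^2/2$ measurements. Theorem 2.3 gives exact recovery in polynomial time above this value. Proposition 2.4 shows that order $(n+q)r$ measurements suffice when computation is free. Table I compares these results with earlier ones.

**Table I.** Here $\varepsilon_{\rm fin}$ is the final accuracy. The condition number and $\mu$ are treated as constants. All the efficient methods also need $m\ge C(r+\log(nq))$.

| Result | Conclusion | Assumption | Total measurements $mq$ |
|---|---|---|---|
| [1] | efficient recovery | right incoherence | $Cnr^4\log(1/\varepsilon_{\rm fin})$ |
| [3], [4] | efficient recovery | right incoherence | $Cnr^2(r+\log(1/\varepsilon_{\rm fin}))$ |
| **Theorem 2.3** | efficient exact recovery | $(\mu,\rho)$-incoherence | $(1+\epsilon)nr^2/2+Cnr$ |
| **Theorem 2.1** | low-degree estimators fail | random model, $m\ll n/D^{14}$ | $(1-\epsilon)nr^2/2$ |
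| Proposition 2.4 | unique solution | general position | $r(n+q-r)+1$ |

*1) Significance:* To our knowledge, Theorem 2.1 is the first computational lower bound for LRPR. It exhibits a gap of order $r$ between statistical and computational requirements. For example, let $q=n$ and $r=n^{1/3}$. Then $2r$ measurements per column determine the matrix, while the computational threshold is $r^2/2$ per column.

The gap is due to the missing signs. With signs, a convex program reaches constant accuracy with sample complexity nearly linear in $r$ [6]. The gap also lies entirely in the initialization: all later steps of our algorithm need only order $(n+q)r+q\log(nq)$ measurements.

Theorem 2.1 is unconditional, but it concerns a restricted class of estimators. Failure of polynomials of degree much larger than $\log n$ is a standard form of evidence for computational hardness [9]. It does not prove that every polynomial time algorithm fails. The heuristic has known exceptions [10], [11], among them lattice methods for noiseless standard PR with $n+1$ measurements [12].

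*2) Novelty:* The cumulant method of [7] bounds low-degree estimation in a model with additive Gaussian noise. The measurements (1) have no noise. We observe that, after averaging over rotations, the data enter only through the Gram matrix of the measurement vectors. That matrix is a signal term plus independent Wishart noise. Claim 3.1 is a cumulant bound for this Wishart model. It loses nothing in the leading constant, it allows $r$ to grow with $n$, and it keeps track of which measurements share a column.

### C. Review of Related Work

*1) LRPR:* Besides the results in Table I, [3] gives a heuristic argument, by analogy with sparse PR and matrix completion, that non-convex methods need $nr^3$ measurements. No lower bound is proved there.

*2) Spectral thresholds:* For standard real PR, weak recovery becomes possible at $n/2$ measurements [13]; see also [14]. This is the case $r=1$ of our threshold. Optimal spectral methods for multi-index models with a fixed number of indices are developed in [15], [16]. In those models the samples are independent given the subspace. In LRPR, the $m$ measurements of a column share the unknown $b_k$, and a lower bound must cover estimators that exploit this.

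*3) Low-degree bounds:* Polynomials in the design vectors with coefficients depending on the responses were used in [17] to study detection in single-index models; see [18] for multi-index models. For estimation, we build on the cumulant method of Schramm and Wein [7] and the dual certificate viewpoint of Sohn and Wein [8]. The latter paper obtains the sharp threshold of the spiked Wigner model with growing rank, where paths also give the leading terms. A related gap for clustering with many clusters appears in [20]. Restricting to invariant polynomials is a known device, used for example in [19].

*4) Convex programs:* Our final step is the anchored program of [21], [22] with a nuclear norm penalty. That combination is due to Lee, Bahmani, Eldar and Romberg [23], who study global measurements of a matrix. We analyze it for column-wise measurements and weakly correlated anchors.

### D. Organization

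Sec. II states the results. Sec. III proves the lower bound and Sec. IV proves the recovery guarantee. We conclude in Sec. V. The appendices contain the remaining proofs.

## II. Low Rank PR: Lower Bound, Algorithm and Guarantee

### A. Lower bound

Since signs cannot be recovered, the natural targets are $x_k^*x_k^{*\prime}$ and $P^*$.

**Theorem 2.1.** *Assume the random model. Let $D\ge1$ and $n_0:=n-r-D>0$. Suppose that*
$$\gamma:=\frac{2mq}{n_0r^2}<1\qquad\text{and}\qquad\eta:=\frac{D^{14}m}{n_0}<1,$$
*and put $\Delta:=1/\big(n_0(1-\gamma)(1-\eta)\big)$. Then every degree-$D$ estimator $F$ satisfies, for each $k\in[q]$,*
$$\mathbb E\|F-x_k^*x_k^{*\prime}\|_F^2\ge1-\Delta,\qquad \mathbb E\|F-P^*\|_F^2\ge r(1-r\Delta).$$

Proof: See Sec. III.

The estimators $I/n$ and $rI/n$ ignore the data. Their errors are $1-1/n$ and $r(1-r/n)$. Thus, when $\gamma$ and $\eta$ stay away from one and $r+D\le n/2$, the data improve the squared correlation of these trivial estimators by at most a constant factor.

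**Remark 2.2.** Take $D=\lceil\log^2n\rceil$ and $r=o(n)$. The theorem then shows that low-degree estimators need
$$m\ \ge\ \min\Big(\frac{(1-o(1))\,nr^2}{2q},\ \frac{n}{C_0\log^{28}n}\Big).$$
In particular, if $q\le r^2$, the low rank saves them at most a logarithmic factor over recovering each column separately. We have not optimized the exponent 14.

### B. Algorithm

*1) Main idea:* A spectral step finds a subspace that captures a small constant fraction of the energy of the normalized columns. Inside this subspace, an $r$-dimensional spectral step gives weakly correlated estimates, or *anchors*, for a constant fraction of the columns. A convex program turns the anchors into exact columns. These columns span the true subspace, so a second pass recovers all columns.

*2) Details:* The constants $L>1$ and $\rho\in(0,1)$ depend only on $\epsilon$ and are fixed in Sec. IV-A. Set
$$T(t)=\min(t^2,L)-1,\quad \omega=\sqrt{\frac\rho6},\quad \tau=\frac{\omega}{4\mu}\sqrt{\frac qr},\quad m_0=\Big\lceil C\mu^2\Big(\frac{nr}q+r+\log(nq)\Big)\Big\rceil .$$

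**Algorithm 1.**

1. Split $[m]$ into sets $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of sizes $m_0$, $m_1=m-2m_0$ and $m_0$.
2. Set $\hat\sigma_k^2=m_0^{-1}\sum_{i\in\mathcal I_0}y_{ik}^2$ and $T_{ik}=T(y_{ik}/\hat\sigma_k)$.
3. Let $\hat U$ contain the eigenvectors for the $r$ largest eigenvalues of
$$Y=\frac1{\sqrt{2m_1qn}}\sum_{k}\sum_{i\in\mathcal I_1}T_{ik}(a_{ik}a_{ik}'-I).\tag{3}$$
4. For each $k$, form $Y_k=m_0^{-1}\sum_{i\in\mathcal I_2}T_{ik}\,\hat U'(a_{ik}a_{ik}'-I)\hat U$. Let $\tilde x_k$ be $\hat U$ times its top unit eigenvector. Set $\mathcal S=\{k:\lambda_{\max}(Y_k)\ge3\rho/4\}$.
5. Compute the matrix $\hat X$ that solves
$$\max_{X=[x_k]_{k\in\mathcal S}}\ \sum_{k\in\mathcal S}\tilde x_k'x_k-\tau\|X\|_*\quad\text{subject to}\quad|a_{ik}'x_k|\le y_{ik},\ \ i\in[m],\ k\in\mathcal S.\tag{4}$$
6. Replace $\hat U$ by the top $r$ left singular vectors of $\hat X$. Repeat steps 4 and 5 once, and output $\hat X$.

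The algorithm consists of eigendecompositions and two semidefinite programs of polynomial size. As usual, we treat these as solved exactly. Inequality (15) below shows that a nearly optimal feasible point of (4) is close to the solution.

### C. Guarantee

**Theorem 2.3.** *For each $\epsilon\in(0,1]$ there are constants $L,\rho,C$ with the following property. Let $X^*$ be any fixed $(\mu,\rho)$-incoherent matrix of rank $r$. If $m\le n$ and*
$$mq\ \ge\ (1+\epsilon)\frac{nr^2}{2}+C\mu^2\big(nr+qr+q\log(nq)\big),$$
*then Algorithm 1 recovers $X^*$ exactly w.p. at least $1-Cn^{-10}$.*

Proof: See Sec. IV.

The leading term involves neither $\mu$ nor the condition number. For comparison, the next result describes what is possible with unlimited computation. Its proof uses standard tools, including dimension counting as in [27].

**Proposition 2.4.** *(a) Suppose that every $r$ columns of $X^*$ are linearly independent and $mq>r(n+q-r)$. Then, almost surely, $X^*$ is the only matrix of rank at most $r$ that satisfies (1), up to column signs.*

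*(b) Suppose that $X^*$ has unit columns, and that we observe $\tilde y$ with $\sum_{ik}|\tilde y_{ik}-y_{ik}|\le mq\,\sigma$. Let $\hat X$ minimize $\sum_{ik}\big|\tilde y_{ik}-|a_{ik}'x_k|\big|$ over matrices of rank at most $r$ with unit columns. Then*
$$\mathbb E\,\frac1q\sum_k\mathrm{dist}(\hat x_k,x_k^*)\le C_0\Big(\sigma+\sqrt{\frac{(n+q)r}{mq}}\Big).$$

Part (b) shows that the gap does not come from infinite precision. The two theorems combine to give the threshold.

**Corollary 2.5.** *Assume the random model and fix $\epsilon,a\in(0,1)$. Let $n,r\to\infty$ with $m\le n^{1-a}$ and $m/(r+\log(nq))\to\infty$.*

*(a) If $mq\le(1-\epsilon)nr^2/2$, then every estimator $F$ of degree at most $n^{a/15}$ has $\mathbb E\|F-x_k^*x_k^{*\prime}\|_F^2\ge1-C/n$ and $\mathbb E\|F-P^*\|_F^2\ge(1-o(1))r$.*

*(b) If $mq\ge(1+\epsilon)nr^2/2$, then Algorithm 1 recovers $X^*$ exactly w.p. $1-o(1)$. Moreover, some estimator of degree at most $C\log n$ has $\mathbb E\|F-P^*\|_F^2\le(1-c)r$.*

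The last statement shows that the threshold is also sharp within the class of low-degree estimators. Proposition 2.4 and Corollary 2.5 are proved in Appendix B.

### D. Discussion of Proof Techniques and Reason for the Factor $r^2$

In the random model, the matrix (3) behaves like Wigner noise with spectrum $[-2,2]$ plus the signal $\sqrt{2m_1q/(nr^2)}\,P^*$. The signal becomes visible when its eigenvalues exceed one, as in the transition of [24]. This explains the value $nr^2/2$ for one algorithm.

That algorithm, however, pools all measurements and forgets which ones share a column. Exhaustive search uses this grouping heavily. The content of Theorem 2.1 is that low-degree estimators gain almost nothing from it. We bound their squared correlation by a sum over closed walks on the set of columns. A step to a new column contributes the factor $\gamma$. A return to an earlier column, which is where the grouping matters, contributes at most $\eta$. Summing two geometric series gives $\Delta$.

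## III. Proof of Theorem 2.1

### A. Overall claims and proof of Theorem 2.1

Let $N=mq$. Index the measurements by $\alpha\in[N]$, and let $k(\alpha)$ be the column of measurement $\alpha$. Add an unmeasured column $x_0^*=U^*b_0$, with $b_0$ independent and uniform on the sphere. Fix a target column $k_0\in\{0,1,\dots,q\}$. Write $\mathbb E_y$ for expectation conditional on $y$.

Let $g_\alpha$ be fresh independent standard Gaussians and let $\mathrm i=\sqrt{-1}$. Define
$$\zeta_\alpha=a_\alpha'x^*_{k(\alpha)}+\mathrm i g_\alpha,\qquad R_{\alpha\beta}=\zeta_\alpha\zeta_\beta\,b_{k(\alpha)}'b_{k(\beta)},\qquad R^0_{\alpha\beta}=\zeta_\alpha\zeta_\beta\,(b_{k(\alpha)}'b_{k_0})(b_{k_0}'b_{k(\beta)}).$$
The columns have unit norm, so the variables $a_\alpha'x^*_{k(\alpha)}$ are iid $\mathcal N(0,1)$ and independent of $B=(b_0,\dots,b_q)$. Hence, given $y$, the $\zeta_\alpha$ and the $b_k$ are all independent, each $\zeta_\alpha$ is symmetric with real moments, and each $b_k$ is still uniform.

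For $\boldsymbol\alpha\in[N]^{2d}$, put $R_1=R^0_{\alpha_1\alpha_2}$ and $R_j=R_{\alpha_{2j-1}\alpha_{2j}}$ for $2\le j\le d$. Their joint cumulant given $y$ is
$$\chi_{\boldsymbol\alpha}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\mathbb E_y\prod_{j\in J}R_j,\tag{5}$$
where $\pi$ runs over the partitions of $[d]$. It is a real function of $y$. Let $\nu_d=2^{d-1}(d-1)!$.

**Claim 3.1 (Cumulant bound).** *For every degree-$D$ estimator $F$,*
$$\big(\mathbb E\,x_{k_0}^{*\prime}Fx_{k_0}^*\big)^2\le\mathbb E\|F\|_F^2\cdot\Big(\frac1{n_0}+\sum_{1\le d\le D/2}\frac1{n_0^{d+1}\nu_d}\sum_{\boldsymbol\alpha\in[N]^{2d}}\mathbb E\chi_{\boldsymbol\alpha}^2\Big).$$

**Claim 3.2 (Size of the cumulants).** *For every $d\ge1$,*
$$\frac1{\nu_d}\sum_{\boldsymbol\alpha\in[N]^{2d}}\mathbb E\chi_{\boldsymbol\alpha}^2\le\sum_{\substack{w,e\ge0\\ w+e=d}}\Big(\frac{2mq}{r^2}\Big)^w\big((2d)^{14}m\big)^e.$$

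*Proof of Theorem 2.1.* By Claim 3.2, the factor in parentheses in Claim 3.1 is at most $n_0^{-1}\sum_{w,e\ge0}\gamma^w\eta^e=\Delta$. Let $t^2=\mathbb E\|F\|_F^2$. Taking $k_0=k$ gives
$$\mathbb E\|F-x_k^*x_k^{*\prime}\|_F^2\ge t^2-2t\sqrt\Delta+1\ge1-\Delta.$$
Next take $k_0=0$. Since $\mathbb E\,x_0^{*\prime}Fx_0^*=\mathbb E\,\mathrm{tr}(FP^*)/r$, we get
$$\mathbb E\|F-P^*\|_F^2\ge t^2-2tr\sqrt\Delta+r\ge r-r^2\Delta.\qquad\blacksquare$$

### B. Proof of Claim 3.1

We construct a random variable $h$ of small norm that has the same correlation as the target with every rotation invariant polynomial of low degree. The claim then follows from Cauchy–Schwarz.

*1) Reduction to the Gram matrix:* Draw two further independent vectors $a_+,a_-\sim\mathcal N(0,I_n)$, and set
$$f=a_+'Fa_-,\qquad\phi=(a_+'x_{k_0}^*)(a_-'x_{k_0}^*).$$
Then $\mathbb E[f\phi]=\mathbb E\,x_{k_0}^{*\prime}Fx_{k_0}^*$ and $\mathbb Ef^2=\mathbb E\|F\|_F^2$. Let $A$ be the $n\times(N+2)$ matrix with columns $a_\alpha$, $\alpha\in[N]\cup\{+,-\}$. For fixed $y$, the function $f=f(A,y)$ is a polynomial of degree at most $D+2$ in $A$.

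Realize $U^*$ as the first $r$ columns of a uniformly random orthogonal matrix $O$. Write
$$O'A=\tilde A=\begin{bmatrix}Z\\G\end{bmatrix},$$
where $Z$ has $r$ rows and $G$ has $p:=n-r$ rows. Then $O,Z,G,B$ are independent, and $Z,G$ are standard Gaussian. If $z_\alpha$ denotes a column of $Z$, then
$$y_\alpha=|z_\alpha'b_{k(\alpha)}|,\qquad\phi=(z_+'b_{k_0})(z_-'b_{k_0}).$$
Thus $y$ and $\phi$ depend only on $(Z,B)$.

Let $\bar f(\tilde A,y)=\mathbb E_Of(O\tilde A,y)$. Then $\mathbb E[\bar f\phi]=\mathbb E[f\phi]$ and $\mathbb E\bar f^2\le\mathbb Ef^2$. For fixed $y$, the polynomial $\bar f$ is invariant under left multiplication by orthogonal matrices. By the first fundamental theorem of invariant theory [28], such a polynomial is a polynomial in the inner products of the columns. So $\bar f$ is a polynomial of degree at most $D_1:=\lfloor D/2\rfloor+1$ in the entries of
$$\tilde A'\tilde A=Z'Z+G'G.$$

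*2) A generating function:* Let $S$ be a small symmetric matrix indexed by $[N]\cup\{+,-\}$. Let $\ell_S(v)$ be the density of $\mathcal N(0,I+S)$ with respect to $\mathcal N(0,I)$. For $u\sim\mathcal N(0,I)$,
$$\ell_S(v)=\frac{\exp\big(\tfrac12v'S(I+S)^{-1}v\big)}{\sqrt{\det(I+S)}}=\mathbb E_u\exp\big(\tfrac12(v+\mathrm iu)'S(v+\mathrm iu)\big).\tag{6}$$
The second equality follows by diagonalizing $S$ and evaluating one-dimensional Gaussian integrals. The transpose involves no conjugation. For a matrix argument, let $\ell_S$ denote the product over its rows. Define
$$K(S)=\frac{\mathbb E_y[\phi\,\ell_S(Z)]}{\mathbb E_y[\ell_S(Z)]}.$$
Given $y$, the matrix $\tilde A$ has Gaussian tails. Hence these expectations, and those below, are analytic near $S=0$ and may be expanded term by term.

We compute the Taylor series of $K$. By (6),
$$\ell_S(Z)=\mathbb E_u\exp\Big(\frac12\sum_{\alpha,\beta}S_{\alpha\beta}\,\xi_\alpha'\xi_\beta\Big),\qquad\xi_\alpha=z_\alpha+\mathrm iu_\alpha,$$
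with independent $u_\alpha\sim\mathcal N(0,I_r)$. Each Taylor coefficient of the exponential is a polynomial in the $\xi_\alpha$ that involves no conjugates. If the law of a Gaussian vector $\xi$ is invariant under multiplication by unit complex numbers, then $\mathbb E\psi(\xi)=\psi(0)$ for every such polynomial $\psi$. We use this twice.

- For $\alpha\in[N]$, condition on $B$ and on all the components $b_{k(\alpha)}'\xi_\alpha$. These determine $y$. The components of the $\xi_\alpha$ orthogonal to $b_{k(\alpha)}$ remain independent and have the invariance above. So we may replace $\xi_\alpha$ by $\zeta_\alpha b_{k(\alpha)}$.
- Gaussian integration by parts gives $\mathbb E[(z_+'b)\psi(\xi_+)]=\mathbb E[b'\nabla\psi(\xi_+)]=b'\nabla\psi(0)$ for fixed $b$. The same holds for $\xi_-$.

Put $\mathcal E=\exp(\frac12\sum_{\alpha,\beta\in[N]}S_{\alpha\beta}R_{\alpha\beta})$. As power series in $S$, we obtain
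$$\mathbb E_y\ell_S(Z)=\mathbb E_y\mathcal E,\qquad\mathbb E_y[\phi\,\ell_S(Z)]=\mathbb E_y\Big[\Big(S_{+-}+\sum_{\alpha,\beta\in[N]}S_{+\alpha}S_{-\beta}R^0_{\alpha\beta}\Big)\mathcal E\Big].$$
The ratio $\mathbb E_y[R^0_{\alpha\beta}\mathcal E]/\mathbb E_y\mathcal E$ is a first derivative of the joint cumulant generating function. Therefore
$$K(S)=S_{+-}+\sum_{d\ge1}\frac1{\nu_d}\sum_{\boldsymbol\alpha\in[N]^{2d}}\chi_{\boldsymbol\alpha}\,S_{+\alpha_1}S_{-\alpha_2}\prod_{t=2}^dS_{\alpha_{2t-1}\alpha_{2t}}.\tag{7}$$

*3) The certificate:* Let $G_1',\dots,G_p'$ be the rows of $G$, and let $\Gamma^j=G_jG_j'-I$. By the definition of $\ell_S$,
$$\mathbb E\,\ell_S(G_j)=1,\qquad\mathbb E[\Gamma^j\ell_S(G_j)]=S.\tag{8}$$
We replace each factor $S$ in (7) by a different $\Gamma^j$. Write $(p)_{d+1}=p(p-1)\cdots(p-d)$. Set $h=h_0+\sum_{1\le d\le D/2}h_d$, where $h_0=p^{-1}\sum_j\Gamma^j_{+-}$ and
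$$h_d=\frac1{(p)_{d+1}\,\nu_d}\sum_{\substack{j_0,\dots,j_d\in[p]\\\text{distinct}}}\ \sum_{\boldsymbol\alpha\in[N]^{2d}}\chi_{\boldsymbol\alpha}\,\Gamma^{j_0}_{+\alpha_1}\Gamma^{j_1}_{-\alpha_2}\prod_{t=2}^d\Gamma^{j_t}_{\alpha_{2t-1}\alpha_{2t}}.$$
By (7) and (8), $\mathbb E_y[h\,\ell_S(G)]=K(S)+O(\|S\|^{D_1+1})$. Given $y$, the variable $h$ is a function of $G$, which is independent of $(Z,\phi)$. Hence
$$\mathbb E_y[(h-\phi)\ell_S(\tilde A)]=\mathbb E_y[\ell_S(Z)]\,\big(\mathbb E_y[h\,\ell_S(G)]-K(S)\big)=O(\|S\|^{D_1+1}).$$
The map $S\mapsto V=S(I+S)^{-1}$ is invertible near zero. By the first formula in (6),
$$\mathbb E_y\big[(h-\phi)\exp\big(\tfrac12\mathrm{tr}(V\tilde A'\tilde A)\big)\big]=O(\|V\|^{D_1+1})$$
for small symmetric $V$. Comparing Taylor coefficients shows that, given $y$, the variable $h-\phi$ is orthogonal to all polynomials of degree at most $D_1$ in $\tilde A'\tilde A$. In particular $\mathbb E_y[\phi\bar f]=\mathbb E_y[h\bar f]$, and so
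$$(\mathbb E[\phi f])^2\le\mathbb Eh^2\cdot\mathbb Ef^2.\tag{9}$$

*4) Its norm:* The $\Gamma^j$ are independent and centered, and
$$\mathbb E[\Gamma^j_{\alpha\beta}\Gamma^j_{\bar\alpha\bar\beta}]=\mathbb 1_{\{(\alpha,\beta)=(\bar\alpha,\bar\beta)\}}+\mathbb 1_{\{(\alpha,\beta)=(\bar\beta,\bar\alpha)\}}.$$
Thus two terms of $h$ are orthogonal unless they use the same set of rows. In particular, the $h_d$ are mutually orthogonal. Within $h_d$, the two terms must also have the same $j_0$ and the same $j_1$, because these rows carry the indices $+$ and $-$.

The other rows can be matched in $(d-1)!$ ways, and each has two covariance terms. The cumulant $\chi_{\boldsymbol\alpha}$ is invariant under the resulting $\nu_d$ rearrangements of $\boldsymbol\alpha$. Therefore
$$\mathbb E_yh_0^2=\frac1p,\qquad\mathbb E_yh_d^2=\frac1{(p)_{d+1}\,\nu_d}\sum_{\boldsymbol\alpha}\chi_{\boldsymbol\alpha}^2.$$
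Since $p\ge n_0$ and $(p)_{d+1}\ge n_0^{d+1}$, the claim follows from (9). $\blacksquare$

### C. Proof of Claim 3.2

Associate with $\boldsymbol\alpha$ a multigraph $\mathcal G$, with loops allowed, whose vertices are $k_0$ and the columns $k(\alpha_j)$. The factor $R_1$ gives the two *root edges* $\{k_0,k(\alpha_1)\}$ and $\{k_0,k(\alpha_2)\}$. For $j\ge2$, the factor $R_j$ gives the edge $\{k(\alpha_{2j-1}),k(\alpha_{2j})\}$. There are $d+1$ edges.

If some measurement occurs an odd number of times in $\boldsymbol\alpha$, then $\chi_{\boldsymbol\alpha}=0$ by the symmetry of its $\zeta$. If $\mathcal G$ is disconnected, the factors split into two conditionally independent groups, and again $\chi_{\boldsymbol\alpha}=0$. Call all other tuples *admissible*. Their graphs are connected with even degrees, so they have Euler circuits.

Let $w$ be the number of vertices other than $k_0$, and call $e=d-w$ the *excess*. Then
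$$e=\sum_{v\in\mathcal G}\Big(\frac{\deg v}2-1\Big)\ge0.\tag{10}$$

**Lemma 3.3.** *The number of admissible tuples with excess $e$ is at most $\nu_d\,q^wm^d(4d^4)^e$.*

*Proof.* We first count the column patterns $(k(\alpha_j))_{j\le2d}$. Take an Euler circuit $k_0,v_1,\dots,v_d,k_0$ that starts along the first root edge. The pattern is determined by the sequence $v_1,\dots,v_d$ together with the order and directions of the other $d$ edges.

A new vertex appears at $w$ positions of the sequence, with at most $q^w$ choices in total. There are at most $d^e$ ways to choose the other $e$ positions. At each of them there are at most $d$ earlier vertices to choose from.

There are at most $2^dd!=2d\,\nu_d$ orders and directions. If $e=0$, the graph is a cycle and the second root edge must come last, pointing to $k_0$. Only $\nu_d$ choices then remain. In both cases there are at most $\nu_dq^w(2d^3)^e$ patterns.

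Now fix a pattern in which column $v$ occurs $2t_v$ times, so that $\sum_vt_v=d$. These occurrences can be paired so that each pair is a single measurement. For $t_v\ge1$, this leaves at most $(2t_v-1)!!\,m^{t_v}\le(2d)^{t_v-1}m^{t_v}$ choices. By (10), the product over $v$ is at most $m^d(2d)^e$. $\blacksquare$

**Lemma 3.4.** *An admissible tuple with excess $e$ satisfies $\mathbb E\chi_{\boldsymbol\alpha}^2\le2^dr^{-2w}(576\,d^{10})^e$.*

*Proof.* In (5), the product of moments for a partition $\pi$ factors as $\mathcal Z_\pi\mathcal B_\pi$. Here $\mathcal Z_\pi$ collects the moments of the $\zeta$'s and $\mathcal B_\pi$ those of the $b$'s. It vanishes unless every measurement occurs an even number of times in every block. We consider only these partitions.

*Number of partitions.* Two edges that meet at a vertex of degree two belong to the same block. Indeed, at $k_0$ they both come from $R_1$, and at any other vertex they carry the only two occurrences of a measurement. By (10), an Euler circuit passes through vertices of higher degree at most $2e$ times. So $\pi$ is a coarsening of a fixed partition with $s\le\min(d,\max(1,2e))$ classes.

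The sum $\sum_\pi(|\pi|-1)!$ counts ordered partitions in which the block of the first class comes first. Each is determined by the block positions of the other $s-1$ classes. Hence
$$\sum_\pi(|\pi|-1)!\le s^{s-1}\le d^{2e}.$$

*The factor $\mathcal B_\pi$.* For $b$ uniform on the sphere, Wick's formula gives
$$\mathbb E\prod_{j=1}^{2t}b(i_j)=\frac{\#\{\text{pairings of }[2t]\text{ that match equal indices}\}}{r(r+2)\cdots(r+2t-2)}.$$
The denominator is at least $r^t$. Expand all inner products in coordinates, and apply this formula at each vertex of each block. A pairing of the edge ends at every vertex splits $\mathcal G$ into edge-disjoint closed trails. The sum over coordinates gives one factor $r$ per trail.

These trails are linearly independent in the binary cycle space of $\mathcal G$, which has dimension $(d+1)-(w+1)+1=e+1$. By (10), the number of pairings is at most $\prod_v(\deg v-1)!!\le(3d)^e$. Therefore
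$$0\le\mathcal B_\pi\le(3d)^e\,r^{e+1}r^{-(d+1)}=(3d)^er^{-w}.$$

*The factor $\mathcal Z_\pi$.* A measurement $\beta$ that occurs twice contributes $\mathbb E_y\zeta_\beta^2=y_\beta^2-1$, whose second moment is $2$. One that occurs $2t\ge4$ times contributes at most $\mathbb E_y|\zeta_\beta|^{2t}$ in modulus, by Hölder's inequality. The second moment of this bound is at most
$$\mathbb E|\zeta_\beta|^{4t}=2^{2t}(2t)!\le2^t(8t^2)^t\le2^t(64d^4)^{t-1}.$$
The $y_\beta$ are independent. The values $t$ sum to $d$, and there are at least $w$ distinct measurements, so the values $t-1$ sum to at most $e$. Thus $\mathbb E\max_\pi\mathcal Z_\pi^2\le2^d(64d^4)^e$.

Multiplying the three bounds gives
$$\mathbb E\chi_{\boldsymbol\alpha}^2\le d^{4e}\cdot(9d^2)^er^{-2w}\cdot2^d(64d^4)^e.\qquad\blacksquare$$

*Proof of Claim 3.2.* By the two lemmas, the tuples with excess $e$ contribute at most $(2mq/r^2)^w(4608\,d^{14}m)^e$. Finally, $4608<2^{14}$. $\blacksquare$

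## IV. Proof of Theorem 2.3

### A. Overall lemmas and proof of Theorem 2.3

We first fix the constants. Let $\theta=\sqrt{1+\epsilon/2}$. Choose $\delta\in(0,1/5]$ so that
$$(1-\delta)^2\sqrt{1+\epsilon}\ge\theta,\qquad C_0\delta\le\tfrac14(1-1/\theta)^2,\tag{11}$$
where $C_0$ is the absolute constant in (13) below.

For $g\sim\mathcal N(0,1)$, put $\beta(s)=\mathbb E[T(sg)(g^2-1)]$ and $v(s)=\mathbb E\,T(sg)^2$. Both tend to $2$ as $L\to\infty$ and $s\to1$. Choose $L>1$ and $\delta_1>0$ so that both lie in $[2(1-\delta),2(1+\delta)]$ whenever $|s-1|\le\delta_1$. Set $\rho=\delta/(8L^2)$.

Let $s_k=\|x_k^*\|/\hat\sigma_k$. Since $m_0\ge C\log(nq)$, chi-squared concentration gives $\max_k|s_k-1|\le\delta_1$ w.p. at least $1-n^{-10}$. In Claim 4.1 and Lemma 4.2, we condition on the measurements in $\mathcal I_0$ and assume this event. In this section and in Appendix A, $N=m_1q$.

**Claim 4.1 (Weak recovery of every matrix).** *Let $X^*$ be any matrix of rank $r$ with nonzero columns. Assume $N\ge(1+\epsilon)nr^2/2$, $N\ge Cn$ and $n\ge Cr$. Then, w.p. at least $1-Ce^{-cn}$, the matrix $\hat U$ from step 3 satisfies*
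$$\frac1q\sum_k\|\hat U'\bar x_k\|^2\ge2\rho.$$

**Lemma 4.2 (Anchors).** *Let $\hat U$ be an $n\times r$ basis matrix that is independent of the measurements in $\mathcal I_2$. W.p. at least $1-n^{-10}$, the set $\mathcal S$ from step 4 contains every $k$ with $\|\hat U'\bar x_k\|^2\ge\rho$, and $|\tilde x_k'\bar x_k|\ge\omega$ for all $k\in\mathcal S$.*

**Claim 4.3 (Exact recovery from weak anchors).** *Let $X^*$ be $(\mu,\rho)$-incoherent and $m\ge m_0$. W.p. at least $1-n^{-10}$, the following holds simultaneously for all $\mathcal S$ with $|\mathcal S|\ge\rho q$ and all unit vectors $\tilde x_k$ with $|\tilde x_k'\bar x_k|\ge\omega$. Program (4) has a unique solution, and it equals $X^*_{\mathcal S}$ up to column signs.*

*Proof of Theorem 2.3.* If the constant in the theorem is large enough, then $m_1\ge(1+\epsilon)nr^2/(2q)+m_0$. Together with $n\ge m\ge m_0$, this gives the hypotheses of Claim 4.1.

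Since $\|\hat U'\bar x_k\|\le1$, that claim implies that at least $\rho q$ columns have $\|\hat U'\bar x_k\|^2\ge\rho$. By Lemma 4.2 and Claim 4.3, the first pass returns $X^*_{\mathcal S}$ up to signs, with $|\mathcal S|\ge\rho q$. This matrix has rank $r$, so the new $\hat U$ has the same span as $U^*$.

Step 4 depends on $\hat U$ only through its span. We may therefore apply Lemma 4.2 to the deterministic matrix $U^*$. It gives $\mathcal S=[q]$ and valid anchors for all columns. Claim 4.3 completes the proof. $\blacksquare$

### B. Proof of Claim 4.1

We have $\mathbb E[T_{ik}(a_{ik}a_{ik}'-I)]=\beta(s_k)\bar x_k\bar x_k'$. So $M:=\mathbb EY$ satisfies
$$(1-\delta)\sqrt{2N/n}\;\Sigma\preceq M\preceq(1+\delta)\sqrt{2N/n}\;\Sigma.\tag{12}$$
Since $\mathrm{tr}\,\Sigma=1$, (11) gives $\mathrm{tr}\,M\ge\theta r$. Let $\hat P=\hat U\hat U'$. We must show that $\mathrm{tr}(\hat P\Sigma)\ge2\rho$.

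First suppose that $\|\Sigma\|\ge\delta/L^2$. Fact 1 of Appendix A gives $\|Y-M\|\le C_0L$ w.p. at least $1-2e^{-n}$. This is at most $\|M\|/4$, because $N\ge Cn$. The top unit eigenvector $u$ of $Y$ then has $u'Mu\ge\|M\|/2$. By (12), $u'\Sigma u\ge\|\Sigma\|/4\ge2\rho$, as required.

From now on, assume that $\|\Sigma\|<\delta/L^2$. A *GOE matrix* here means a symmetric matrix with independent centered Gaussian entries on and below the diagonal, of variance $2/n$ on it and $1/n$ below it.

**Lemma 4.4.** *There is an $n\times n$ GOE matrix $W$, on an extension of the probability space, such that $\|Y-M-W\|\le C_0\delta$ w.p. at least $1-Ce^{-cn}$.*

**Lemma 4.5.** *Let $W$ be an $n\times n$ GOE matrix and $n\ge Cr$. W.p. at least $1-Ce^{-cn}$, we have $\|W\|\le2+\delta$, and there is an $n\times r$ basis matrix $Q$ with*
$$U^{*\prime}Q=u_1I,\qquad u_1^2\ge1-\theta^{-2},\qquad Q'WQ\succeq(2/\theta-2\delta)I.$$

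Since $M=P^*MP^*$, the two lemmas give
$$\|Y-M\|\le2+C_0\delta,\qquad Q'YQ\succeq(1-\theta^{-2})U^{*\prime}MU^*+(2/\theta-C_0\delta)I.\tag{13}$$
By the choice of $\hat U$, we have $\mathrm{tr}(\hat PY)\ge\mathrm{tr}(Q'YQ)$. Using $r\le\mathrm{tr}\,M/\theta$, we get
$$\mathrm{tr}(\hat PM)\ge(1-\theta^{-2})\,\mathrm{tr}\,M-r\,(2-2/\theta+2C_0\delta)\ge\big((1-1/\theta)^2-2C_0\delta\big)\,\mathrm{tr}\,M.$$
By (11) and (12), $\mathrm{tr}(\hat P\Sigma)\ge\frac13(1-1/\theta)^2\ge\delta\ge2\rho$. $\blacksquare$

### C. Proof of Claim 4.3

For an $n\times q$ matrix $H$, define the norm
$$\|H\|_\diamond=\|P^*H\|_{2,1}+\sqrt{q/r}\,\|(I-P^*)H\|_*.$$

**Lemma 4.6.** *Let $\delta_2\in(0,1)$ and $m\ge C_0\delta_2^{-2}(nr/q+r+\log(nq))$. W.p. at least $1-n^{-10}$, every $H$ with $\mathrm{sign}(a_{ik}'x_k^*)\,a_{ik}'h_k\le0$ for all $i,k$ satisfies*
$$\sum_k\big(\|h_k\|+\bar x_k'h_k\big)\le\delta_2\|H\|_\diamond.$$

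We apply this with $\delta_2=\omega^2/(16\mu)$. The event in the lemma is unchanged if columns of $X^*$ change sign. So we may assume that $\tilde x_k'\bar x_k\ge\omega$ for $k\in\mathcal S$. Then
$$\|\omega\tilde x_k-\bar x_k\|\le\sqrt{1-\omega^2}\le1-\omega^2/2.$$

The matrix $X^*_{\mathcal S}$ is feasible for (4). Let $X^*_{\mathcal S}+H$ be any feasible matrix. After padding with zero columns, $H$ satisfies the hypothesis of Lemma 4.6. Hence
$$\omega\sum_{k\in\mathcal S}\tilde x_k'h_k\le-\frac{\omega^2}2\|H\|_{2,1}+\delta_2\|H\|_\diamond.\tag{14}$$

Let $V$ contain the right singular vectors of $X^*_{\mathcal S}$, and put $H_\perp=(I-P^*)H(I-VV')$. By (2),
$$\|HV\|_*\le\sum_k\|h_k\|\|v_k\|\le\mu\sqrt{r/q}\,\|H\|_{2,1}.$$
It follows that $\|H\|_\diamond\le2\mu\|H\|_{2,1}+\sqrt{q/r}\,\|H_\perp\|_*$. Also, the subgradient inequality for the nuclear norm gives
$$\|X^*_{\mathcal S}+H\|_*-\|X^*_{\mathcal S}\|_*\ge\|H_\perp\|_*-\|HV\|_*.$$
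Let $J$ be the objective of (4). Combining these bounds with (14),
$$\begin{aligned}\omega\big(J(X^*_{\mathcal S}+H)-J(X^*_{\mathcal S})\big)&\le\Big(-\frac{\omega^2}2+2\mu\delta_2+\frac{\omega^2}4\Big)\|H\|_{2,1}+\Big(\delta_2-\frac{\omega^2}{4\mu}\Big)\sqrt{\frac qr}\,\|H_\perp\|_*\\&\le-\frac{\omega^2}8\|H\|_{2,1}.\end{aligned}\tag{15}$$
Thus $H=0$ is the unique maximizer. $\blacksquare$

## V. Conclusions and Future Work

In the undersampled regime, LRPR is solvable from order $(n+q)r$ measurements, but low-degree estimators learn almost nothing until $mq$ reaches $nr^2/2$. Just above that value, exact recovery is possible in polynomial time. An efficient algorithm with sample complexity linear in $r$ would therefore need ideas outside the low-degree class.

Several questions remain open. (i) Can the lower bound be extended to all polynomial time algorithms under a standard hardness assumption? (ii) What is the threshold when $m$ is proportional to $n$? Returns to a column are then no longer negligible. (iii) Does a fast method such as AltMinLowRaP [1] reach the threshold? (iv) What happens for complex or Fourier measurements? Our lower bound relies on rotation invariance.

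## Appendix A. Proofs of the Lemmas from Sec. IV

### A. Standard facts

1. Let $(T_j,a_j)$, $j\in[N]$, be independent pairs with $|T_j|\le L$ and $a_j\sim\mathcal N(0,I_d)$. W.p. at least $1-2e^{-t}$, both $\sum_jT_ja_ja_j'$ and $\sum_jT_j(a_ja_j'-I)$ are within $C_0L(\sqrt{N(d+t)}+d+t)$ of their means in operator norm. This is the sub-exponential Bernstein inequality applied on a $1/4$-net [29].
2. Consider a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$. Its expected norm is at most $\sqrt{d_1}+\sqrt{d_2}$. W.p. at least $1-2e^{-t}$, its singular values are within $\sqrt{d_2}+\sqrt{2t}$ of $\sqrt{d_1}$. A $d\times d$ GOE matrix, in our normalization, has norm at most $2(\sqrt d+\sqrt t)/\sqrt n$ with the same probability [30].

We also use the symmetrization, contraction and Gaussian concentration inequalities [31].

### B. Proof of Lemma 4.2

Let $g_k=\hat U'\bar x_k$. Then $\mathbb EY_k=\beta(s_k)g_kg_k'$, with $1\le\beta(s_k)\le3$. Apply Fact 1 with $d=r$ and $t=C_0\log(nq)$. W.p. at least $1-n^{-10}$, we get $\|Y_k-\mathbb EY_k\|\le\rho/4$ for all $k$.

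If $\|g_k\|^2\ge\rho$, then $\lambda_{\max}(Y_k)\ge3\rho/4$. If $k\in\mathcal S$, then $3(\tilde x_k'\bar x_k)^2\ge\lambda_{\max}(Y_k)-\rho/4\ge\rho/2$. $\blacksquare$

### C. Proof of Lemma 4.4

We expose one row at a time, as in the comparison of Wishart and Wigner matrices in [25]. Choose coordinates in which $U^*$ spans the first $r$ axes. Let $A$ be the $n\times N$ matrix of the vectors $a_{ik}$ with $i\in\mathcal I_1$. The weights $T_{ik}$ depend only on its first $r$ rows. Put
$$\Lambda=\frac1{2N}\sum_k\sum_{i\in\mathcal I_1}T_{ik}^2a_{ik}a_{ik}'.$$
We have $\mathbb E[T_{ik}^2a_{ik}a_{ik}']=v(s_k)I+c_k\bar x_k\bar x_k'$ with $|c_k|\le2L^2$. Hence $\|\mathbb E\Lambda-I\|\le\delta+L^2\|\Sigma\|\le2\delta$. By Fact 1 and $N\ge Cn$, we get $\|\Lambda-I\|\le3\delta$ w.p. at least $1-2e^{-n}$.

For $j>r$, let $\Lambda_j$ be the leading $(j-1)\times(j-1)$ block of $\Lambda$. It is determined by the first $j-1$ rows of $A$, and it is invertible almost surely. Given those rows, the vector $(Y_{jl})_{l<j}$ is linear in row $j$ and has law $\mathcal N(0,\Lambda_j/n)$. Therefore
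$$w_j:=\Lambda_j^{-1/2}(Y_{jl})_{l<j}$$
has law $\mathcal N(0,I/n)$ and is independent of the earlier rows.

Use $w_j$ as the part of row $j$ of $W$ below the diagonal. Fill the leading $r\times r$ block and the rest of the diagonal with fresh Gaussians of the required variances. Then $W$ is a GOE matrix. Since $M$ is supported on the leading block,
$$Y-M-W=E+E'+E_0.$$
Here $E$ is strictly lower triangular, with rows $(\Lambda_j^{1/2}-I)w_j$ for $j>r$. The matrix $E_0$ is block diagonal, with one block of size $r$ and $n-r$ blocks of size one.

To bound $E$, replace row $j$ by zero whenever $\|\Lambda_j-I\|>3\delta$. This decision depends only on earlier rows, and it changes nothing when $\|\Lambda-I\|\le3\delta$. For the modified matrix and fixed unit vectors $u,z$, successive conditioning gives
$$\mathbb E\exp(t\,u'Ez)\le\exp\big(9\delta^2t^2/(2n)\big).$$
A union bound over two $1/4$-nets gives $\|E\|\le C_0\delta$ w.p. at least $1-2e^{-n}$.

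To bound $E_0$, apply Facts 1 and 2 to each block with $t=\delta^2n/L^2$. Since $r\le t\le N$, all blocks have norm at most $C_0\delta$ w.p. at least $1-4ne^{-t}$. $\blacksquare$

### D. Proof of Lemma 4.5

The norm bound is Fact 2. For the rest we use block tridiagonalization, as in [26]. Let $u\in\mathbb R^K$ be the unit vector with positive entries proportional to $\theta^{-j}$. Then $u_1^2\ge1-\theta^{-2}$. Choose $K=K(\epsilon)$ so that $2\sum_{j<K}u_ju_{j+1}\ge2/\theta-\delta$.

Set $Q_1=U^*$ and, for $j<K$,
$$H_j=\Big(I-\sum_{l\le j}Q_lQ_l'\Big)WQ_j,\qquad Q_{j+1}=H_j(H_j'H_j)^{-1/2}.$$
The $Q_j$ are mutually orthogonal basis matrices. They satisfy $Q_{j+1}'WQ_j=(H_j'H_j)^{1/2}$, and $Q_l'WQ_j=0$ for $l\ge j+2$.

Condition on $WQ_1,\dots,WQ_{j-1}$, which determine $Q_1,\dots,Q_j$. By orthogonal invariance and induction, the compression of $W$ to the orthogonal complement of $Q_1,\dots,Q_{j-1}$ is still a GOE matrix. So $Q_j'WQ_j$ is an $r\times r$ GOE matrix. In suitable coordinates, $\sqrt nH_j$ is an $(n-jr)\times r$ standard Gaussian matrix.

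By Fact 2 and $n\ge Cr$, w.p. at least $1-Ce^{-cn}$ we have, for all $j$,
$$\|Q_j'WQ_j\|\le\delta/2,\qquad(H_j'H_j)^{1/2}\succeq(1-\delta/4)I.$$
Then $Q=\sum_ju_jQ_j$ has the required properties. $\blacksquare$

### E. Proof of Lemma 4.6

Let $\check a_{ik}=\mathrm{sign}(a_{ik}'x_k^*)\,a_{ik}$ and $\Psi(H)=m^{-1}\sum_{ik}\max(\check a_{ik}'h_k,0)$. Since $\max(t,0)=(|t|+t)/2$,
$$\mathbb E\Psi(H)=\frac1{\sqrt{2\pi}}\sum_k\big(\|h_k\|+\bar x_k'h_k\big).$$
The hypothesis on $H$ says that $\Psi(H)=0$. By homogeneity, it suffices to show that
$$\Omega:=\sup_{\|H\|_\diamond\le1}\big(\mathbb E\Psi(H)-\Psi(H)\big)\le\delta_2/\sqrt{2\pi}.$$

Multiplying $\check a_{ik}$ by an independent random sign gives a standard Gaussian vector. Let $\Xi$ be an $n\times q$ standard Gaussian matrix with columns $\xi_k$. Symmetrization and contraction give
$$\mathbb E\Omega\le\frac2{\sqrt m}\,\mathbb E\max\Big(\max_k\|P^*\xi_k\|,\ \sqrt{\frac rq}\,\|\Xi\|\Big)\le C_0\sqrt{\frac{nr/q+r+\log q}{m}}.$$

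The vector $\check a_{ik}$ has the law of $|a'\bar x_k|\bar x_k+(I-\bar x_k\bar x_k')a$, which is a 1-Lipschitz function of a standard Gaussian $a$. Also, $\|H\|_F\le\|H\|_\diamond$. So $\Omega$ has the law of an $m^{-1/2}$-Lipschitz function of independent standard Gaussians. It follows that $\Omega\le\mathbb E\Omega+\sqrt{20\log(n)/m}$ w.p. at least $1-n^{-10}$. The assumed bound on $m$ finishes the proof. $\blacksquare$

## Appendix B. Proofs of Proposition 2.4 and Corollary 2.5

### A. Proof of Proposition 2.4

(a) The hypothesis says that $(m-r)q>r(n-r)$. Fix $J\subsetneq[q]$ and let $t=\min(|J|,r)$. Consider the matrices of rank at most $r$ for which $x_k=\pm x_k^*$ holds exactly when $k\in J$.

The columns of such a matrix lie in an $r$-dimensional subspace that contains a fixed $t$-dimensional one. So these matrices form a semialgebraic set of dimension at most $(r-t)(n-r)+r(q-|J|)$. For each of them, (1) confines every $a_{ik}$ with $k\notin J$ to the two hyperplanes $(x_k\pm x_k^*)^\perp$.

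Hence the designs that admit such a solution have codimension at least
$$(m-r)(q-|J|)-(r-t)(n-r).$$
If $t=r$, this is positive because $m>r$. If $t=|J|<r$, it is positive because $(q-t)/q\ge(r-t)/r$. These designs therefore have measure zero, and there are finitely many sets $J$.

(b) Let $\Psi(X)=(mq)^{-1}\sum_{ik}\big|y_{ik}-|a_{ik}'x_k|\big|$. Comparing $\hat X$ with $X^*$ gives $\Psi(\hat X)\le2\sigma$.

Each summand is a 1-Lipschitz function of $a_{ik}'(x_k-x_k^*)$ that vanishes at zero. Each candidate $X$ has $\|X-X^*\|_*\le2\sqrt{rq}$. Symmetrization, contraction and Fact 2 give
$$\mathbb E\sup_X|\Psi(X)-\mathbb E\Psi(X)|\le C_0\sqrt{(n+q)r/(mq)}.$$
Finally, each summand equals $\min_\pm|a_{ik}'(x_k\pm x_k^*)|$. This is at least $\mathrm{dist}(x_k,x_k^*)/4$ w.p. at least $1/2$. So $\mathbb E\Psi(X)\ge(8q)^{-1}\sum_k\mathrm{dist}(x_k,x_k^*)$ for each fixed $X$, and the result follows. $\blacksquare$

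### B. Proof of Corollary 2.5

(a) Take $D=\lfloor n^{a/15}\rfloor$. Since $r=o(n)$, we have $n_0\sim n$, $\eta\to0$ and $\gamma\le1-\epsilon+o(1)$. Theorem 2.1 applies with $\Delta\le C/n$.

(b) Note that $q\ge n^ar^2/2$. We apply Theorem 2.3 with slack $\epsilon/2$, and first verify incoherence.

For a unit vector $z$, we have $\Pr(|z'b_k|\le t/\sqrt r)\le C_0t$. Slabs in $\mathbb R^r$ have VC dimension at most $C_0r$. Take $t=c\rho$. By the uniform law of large numbers for VC classes [29], w.p. $1-o(1)$ every slab $\{b:|z'b|\le t/\sqrt r\}$ contains at most $\rho q/2$ of the $b_k$. Then, whenever $|\mathcal S|\ge\rho q$,
$$\sum_{k\in\mathcal S}b_kb_k'\succeq c\rho^3\frac qrI,\qquad\|v_k\|^2=b_k'\Big(\sum_{l\in\mathcal S}b_lb_l'\Big)^{-1}b_k\le\frac{Cr}{q}.$$
So $\mu\le C$. The second term in the sample bound of Theorem 2.3 is $o(mq)$, and exact recovery follows.

For the polynomial estimator, discard columns until $(1+\epsilon)nr^2/2\le mq\le2nr^2$. We still have $q\ge n^ar^2/2$. Form $Y$ as in (3) from all remaining measurements, with $\hat\sigma_k=1$ and the constants of Sec. IV-A for slack $\epsilon$.

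The vectors $\sqrt r\,b_k$ are isotropic and sub-Gaussian, so $\|r\Sigma-P^*\|\le\delta$ w.p. at least $1-2e^{-cq}$ [29]. For large $r$, this gives $\|\Sigma\|<\delta/L^2$. By (11) and (12), it also gives $\theta P^*\preceq M\preceq3P^*$.

Now use (13) and Claim 4.1. Outside an event of probability $C\exp(-cn^a)$, the spectrum of $Y$ lies in $[-3,6]$ and
$$\lambda_{r+1}(Y)\le2+C_0\delta,\qquad\lambda_r(Y)\ge\theta+1/\theta-C_0\delta,\qquad\mathrm{tr}(\hat PP^*)\ge\rho r.$$
By (11), the two eigenvalue bounds are separated by a constant gap.

Let $\psi$ be the Bernstein polynomial on $[-3,6]$, of degree $d=\lceil C\log n\rceil$, of the step function that jumps from $0$ to $1$ at the middle of this gap. By Hoeffding's inequality, $\|\psi(Y)-\hat P\|\le1/n$ on the good event. So $F=\rho\,\psi(Y)$ has degree at most $2d$, and on that event
$$\|F-P^*\|_F^2\le(1-\rho^2+o(1))\,r.$$

For all real $t$, we have $|\psi(t)|\le(1+|t|)^d$. Since $\|M\|\le3r$ always, Fact 1 gives $\mathbb E\|F\|_F^4\le\exp(C\log^2n)$. By Cauchy–Schwarz, the bad event contributes $o(1)$ to the expected error. $\blacksquare$
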